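# Short Proofs of Existence and Convergence in Remote State Estimation for Self-Propelled Particle Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Martins reduced the finite-horizon remote estimation of a self-propelled particle over a costly link to a two-player optimal stopping problem, for which they proved two theorems. The first states that a jointly optimal solution exists. The second states that, if the policies generated by alternating best responses are strictly non-degenerate, then the iterates have limit points, all of which are person-by-person optimal. We give short, self-contained proofs of both. The first rests on Fatou's lemma, and the second on weak compactness in $L^2$ and the monotonicity of the cost. The proofs apply to every Markov chain on a metric space whose closed balls are compact, and they use neither the continuity nor the positivity of the transition probabilities that was assumed originally.

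## I. Introduction

The state $\mathbf x_k=(\mathbf p_{1,k},\mathbf p_{2,k},\boldsymbol\theta_k)\in\mathbb R^2\times[0,2\pi)$ of a self-propelled particle (SPP) records its position and heading. Starting from a known $x_0$, the particle moves with random speed $\mathbf v_k$ and random turning angle $\boldsymbol\phi_k$:

$$
\mathbf x_{k+1}=\big(\mathbf p_{1,k}+\mathbf v_k\cos(\boldsymbol\theta_k+\boldsymbol\phi_k),\ \ \mathbf p_{2,k}+\mathbf v_k\sin(\boldsymbol\theta_k+\boldsymbol\phi_k),\ \ \boldsymbol\theta_k+\boldsymbol\phi_k\big). \tag{1}
$$

Angles are taken modulo $2\pi$. At each time, a sensing unit either sends $\mathbf x_k$ to a remote estimator at a price $c_k\ge 0$ (written $\mathbf R_k=1$) or stays silent ($\mathbf R_k=0$). The estimator then outputs $\hat{\mathbf x}_k$. The two act as a team and seek to minimize

$$
\sum_{k=1}^N\mathbb E\big[d^2(\mathbf x_k,\hat{\mathbf x}_k)+c_k\mathbf R_k\big]. \tag{2}
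$$

Here $d$ is the Frobenius distance, after each state is identified with the rigid motion

$$
\begin{pmatrix}\cos\theta&-\sin\theta&p_1\\ \sin\theta&\cos\theta&p_2\\0&0&1\end{pmatrix}\in SE(2).
$$

Park and Martins [1] split this problem at the transmission times. Each piece is a stopping problem in which one player chooses when to transmit and the other chooses the estimates to be used until then.

### A. Outline of Main Results

We reprove both theorems of [1] about this stopping problem, for an arbitrary finite-horizon Markov chain on a metric space with compact closed balls.

1. **A jointly optimal solution exists** (Theorem III.4, which contains [1, Theorem III.15]). The original proof establishes continuity of the value functions through the Skorokhod representation. It then confines the estimates to a compact set by analyzing nearly degenerate policies. Neither step is needed. An estimate that escapes to infinity is, in the limit, worse at every state than any fixed estimate, so we replace it and apply Fatou's lemma.

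2. **Under strict non-degeneracy, alternating best responses have limit points, and each is person-by-person optimal** (Theorem III.5, which contains [1, Theorem III.21]). The original proof shows that both best-response relations survive passage to the limit, using centroid formulas and upper and lower limits of decision sets. We work with unnormalized laws, in which the cost is affine, and pass to the limit in two inequalities between costs.

No result of [1] is invoked. The external tools are Fatou's lemma, dominated convergence, the Radon–Nikodym theorem, and the fact that a bounded sequence in $L^2$ has a weakly convergent subsequence.

### B. Paper Organization

Section II states the stopping problem and credits earlier work. Section III proves the two theorems, independently of each other. Section IV returns to the SPP model and the cost (2). The Appendix proves two short lemmas used for the second theorem.

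## II. Problem Formulation

### A. Notation and Terminology

- A metric space $(\mathbb X,d)$ is *proper* if its closed balls are compact.
- For a Borel transition kernel $Q$, a function $h$ and a measure $\nu$, we write $Qh(x)=\int h(y)\,Q(x,\mathrm dy)$ and $\nu Q(\mathbb A)=\int Q(x,\mathbb A)\,\nu(\mathrm dx)$.
- Finite measures converge *weakly* if the integrals of every bounded continuous function converge.

### B. Problem Description

Fix integers $k\le N$ and stopping costs $c_k',\dots,c_N'\in[0,\infty)$, and put $c_{N+1}'=0$. The following is our only standing hypothesis.

**Assumption II.1.** The space $(\mathbb X,d)$ is proper. The process $\mathbf x_{k-1},\dots,\mathbf x_N$ is a Markov chain in $\mathbb X$ that starts at a fixed point $\mathbf x_{k-1}=o$, with Borel transition kernel $Q_j$ from time $j-1$ to time $j$.

A *policy* is a tuple $f=(f_k,\dots,f_N)$ of Borel functions $f_j:\mathbb X\to[0,1]$, where $f_j(x)$ is the probability of staying silent at time $j$ in state $x$. It is *deterministic* if its values lie in $\{0,1\}$.

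We realize all policies on one probability space. Let $\mathbf u_k,\dots,\mathbf u_N$ be uniform on $(0,1)$, independent of each other and of the chain, and set $\mathbf R_j=0$ exactly when $\mathbf u_j\le f_j(\mathbf x_j)$. Let $\mathbf T=\mathbf T(f)$ be the first $j\in\{k,\dots,N\}$ with $\mathbf R_j=1$, or $N+1$ if there is none.

**Problem II.2 (Two-Player Optimal Stopping).** Choose a policy $f$ and estimates $a=(a_k,\dots,a_N)\in\mathbb X^{N-k+1}$ to minimize

$$
J(f,a)=\mathbb E\Big[\sum_{j=k}^{\mathbf T-1}d^2(\mathbf x_j,a_j)+c'_{\mathbf T}\Big]\in[0,\infty]. \tag{3}
$$

The cost in [1, eq. (12)] is the case $\mathbb X=SE(2)$, $o=(0,0,0)$, with particular stopping costs. This space is proper because it is closed in $\mathbb R^{3\times3}$. The Markov property is implicit in the recursion by which [1] defines that cost.

### C. Brief Survey of Related Work

For scalar linear systems with Gaussian noise, Lipsa and Martins [2] identified a jointly optimal scheme. Molin and Hirche [3] analyzed alternating optimization for scalar linear systems. Later work treats finite-state sources [4] and existence for general stochastic teams [5], [6]. The closest work is [1], which contains the only earlier proofs of the two theorems that we know of.

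We retain four ideas from [1] and prove each where it is used: the dynamic program for fixed estimates, the confinement of silent states to a ball together with the resulting bound on the estimates, the recovery of a policy as a Radon–Nikodym derivative, and the monotonicity of the cost along the iteration.

The devices that shorten the proofs are also known from other settings:

1. Letting code points escape to infinity along a subsequence is a standard step in the theory of optimal quantizers [7], [8].
2. Weak compactness of randomized stopping times goes back to Baxter and Chacon [9]; see also [10]. Unnormalized laws are the variables of the convex analytic approach to Markov stopping [11].
3. Our final comparison of costs is the usual argument for two-block alternating minimization; see, for example, [12].

Our contribution is to show that these devices make the remaining machinery of [1], and its assumption on the transition probabilities, unnecessary for the two theorems.

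## III. Two-Player Optimal Stopping Problem

### A. Definitions and Preliminary Results

**Definition III.1.** Let $\mathfrak P(a)$ be the set of policies minimizing $J(\cdot,a)$, and let $\mathfrak X(f)$ be the set of estimates minimizing $J(f,\cdot)$. A pair $(f,a)$ is *person-by-person optimal* if $f\in\mathfrak P(a)$ and $a\in\mathfrak X(f)$. It is *jointly optimal* if it minimizes $J$ over all pairs.

To a policy $f$ we attach the unnormalized laws

$$
\nu_j^f(\mathbb A)=\mathbb P\big(\mathbf x_j\in\mathbb A,\ \mathbf T(f)>j\big),\qquad k-1\le j\le N.
$$

By the Markov property, they are determined by

$$
\nu^f_{k-1}=\delta_o,\qquad \nu_j^f(\mathrm dx)=f_j(x)\,(\nu^f_{j-1}Q_j)(\mathrm dx). \tag{4}
$$

In terms of these laws, (3) reads

$$
J(f,a)=\sum_{j=k}^N\Big[\int d^2(x,a_j)\,\nu_j^f(\mathrm dx)+c_j'\big(\nu^f_{j-1}(\mathbb X)-\nu^f_j(\mathbb X)\big)\Big]. \tag{5}
$$

**Definition III.2.** A policy $f$ is *non-degenerate* if $\nu_N^f(\mathbb X)>0$. In that case we put

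$$
q_j^f=\frac{\nu_j^f(\mathbb X)}{\nu_{j-1}^f(\mathbb X)}=\mathbb P(\mathbf R_j=0\mid \mathbf R_k=\dots=\mathbf R_{j-1}=0).
$$

A sequence $f^{(i)}$ of such policies is *strictly non-degenerate* if there is $\epsilon>0$ with $q_j^{f^{(i)}}\ge\epsilon$ for all $i$ and $j$.

**Definition III.3.** Non-degenerate policies $f^{(i)}$ *converge* to a non-degenerate policy $f$ if $\nu_j^{f^{(i)}}\to\nu_j^f$ weakly for every $j$. Estimates converge if they do so coordinatewise, and pairs converge if both components do.

This is equivalent to [1, Definition III.17], which asks for convergence of the numbers $q_j^f$ and weak convergence of the conditional laws $\nu_j^f/\nu_j^f(\mathbb X)$. The equivalence follows from $\nu_j^f(\mathbb X)=q_k^f\cdots q_j^f>0$.

### B. Existence of a Jointly Optimal Solution

**Theorem III.4.** *Under Assumption II.1, Problem II.2 has a jointly optimal solution whose policy is deterministic.*

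*Proof.* Fix estimates $a$. By the Markov property, $J(f,a)=Q_kW_k(o)$, where the cost-to-go of $f$ is

$$
W_j=(1-f_j)\,c_j'+f_j\cdot\big(d^2(\cdot,a_j)+Q_{j+1}W_{j+1}\big).
$$

Here $0\cdot\infty=0$, and terms containing $Q_{N+1}$ are read as zero. Define bounded nonnegative Borel functions by

$$
V_j^a=\min\big\{c_j',\ d^2(\cdot,a_j)+Q_{j+1}V^a_{j+1}\big\}. \tag{6}
$$

Backward induction gives $W_j\ge V_j^a$ for every policy, with equality for the deterministic policy $f_j=\mathbf 1\{V_j^a<c_j'\}$. It therefore suffices to show that $\mathcal G(a)=Q_kV_k^a(o)$ attains its infimum.

Take estimates $a^{(i)}$ with $\mathcal G(a^{(i)})\to\inf\mathcal G$. Since $\mathbb X$ is proper, we may pass to a subsequence along which, for each $j$, either $a_j^{(i)}$ converges or $d(o,a_j^{(i)})\to\infty$. Let $a_j^*$ be the limit in the first case and $o$ in the second. In both cases,

$$
d^2(x,a_j^*)\le\liminf_{i}d^2(x,a_j^{(i)})\qquad\text{for all }x\in\mathbb X.
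$$

We claim that $V_j^{a^*}\le\liminf_iV_j^{a^{(i)}}$ pointwise for every $j$. Indeed, if $j=N$, or if the claim holds at $j+1$, then (6) and Fatou's lemma give

$$
V_j^{a^*}\le\min\Big\{c_j',\ \liminf_i d^2(\cdot,a_j^{(i)})+\liminf_iQ_{j+1}V_{j+1}^{a^{(i)}}\Big\}\le\liminf_iV_j^{a^{(i)}}.
$$

One more application of Fatou's lemma yields $\mathcal G(a^*)\le\liminf_i\mathcal G(a^{(i)})=\inf\mathcal G$. ∎

### C. Iterative Procedure for Finding a Person-by-Person Optimal Solution

The procedure of [1] starts from estimates $a^{(0)}$ and lets the players respond to each other in turn:

$$
f^{(i)}\in\mathfrak P(a^{(i-1)}),\qquad a^{(i)}\in\mathfrak X(f^{(i)}),\qquad i=1,2,\dots \tag{7}
$$

We allow any choice of best responses, including randomized policies.

**Theorem III.5.** *Under Assumption II.1, let $(f^{(i)},a^{(i)})$ satisfy (7) with strictly non-degenerate policies. Then some subsequence converges, and every subsequential limit is person-by-person optimal.*

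The proof uses two lemmas, which are proved in the Appendix.

**Lemma III.6.** *If $f\in\mathfrak P(a)$ and $k\le j\le N$, then $d^2(\mathbf x_j,a_j)\le c_j'$ almost surely on the event $\{\mathbf T(f)>j\}$.*

**Lemma III.7.** *For any sequence of policies $f^{(i)}$, there are a policy $f$ and a subsequence along which $\nu_j^{f^{(i)}}\to\nu_j^f$ weakly for every $j$.*

*Proof of Theorem III.5.*

**Step 1: a convergent subsequence exists.** Each event $\{\mathbf T(f^{(i)})>j\}$ has probability at least $\beta=\epsilon^{N-k+1}$. Choose $r$ such that $\mathbb P(d(o,\mathbf x_j)>r)<\beta$ for all $j$, and put $\rho=\max_j\sqrt{c_j'}$.

The event $\{\mathbf T(f^{(i)})>j,\ d(o,\mathbf x_j)\le r\}$ then has positive probability. By Lemma III.6, $d(\mathbf x_j,a_j^{(i-1)})\le\rho$ almost surely on it. Hence $d(o,a_j^{(i-1)})\le r+\rho$ for all $i$ and $j$. By Lemma III.6 again, every $\nu_j^{f^{(i)}}$ is concentrated on the compact ball $\mathbb K$ of radius $r+2\rho$ about $o$.

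Compactness of $\mathbb K$ and Lemma III.7 now give a subsequence along which both the estimates and the laws converge. The limiting policy $f$ has $\nu_N^f(\mathbb X)\ge\beta$, so it is non-degenerate.

**Step 2: the costs converge.** Let $(f,a)$ be the limit of any convergent subsequence, with index set $\mathbb I$. Testing against $\min\{1,d(\cdot,\mathbb K)\}$ shows that each $\nu_j^f$ is also concentrated on $\mathbb K$.

If estimates $b^{(i)}$ converge to $b$, then $d^2(\cdot,b_j^{(i)})\to d^2(\cdot,b_j)$ uniformly on $\mathbb K$. Moreover, $d^2(\cdot,b_j)$ agrees on $\mathbb K$ with a bounded continuous function, namely its truncation at a high level. Therefore (5) gives, along $\mathbb I$,

$$
J(f^{(i)},b^{(i)})\to J(f,b)\qquad\text{whenever } b^{(i)}\to b. \tag{8}
$$

**Step 3: neither player can improve.** Put $\gamma_i=J(f^{(i)},a^{(i)})$. By (7), for every policy $g$ and all estimates $b$,

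$$
\gamma_i\le J(f^{(i)},b),\qquad \gamma_{i+1}\le J(f^{(i+1)},a^{(i)})\le J(g,a^{(i)}).
$$

The choice $g=f^{(i)}$ shows that $\gamma_i$ is nonincreasing. By (8), it tends to $J(f,a)$ along $\mathbb I$, so $J(f,a)\le\gamma_i$ for every $i$. Thus

$$
J(f,a)\le J(f^{(i)},b)\qquad\text{and}\qquad J(f,a)\le J(g,a^{(i)}). \tag{9}
$$

Let $i\to\infty$ in $\mathbb I$. By (8), the first inequality gives $J(f,a)\le J(f,b)$. Hence $a\in\mathfrak X(f)$.

It remains to show that $J(f,a)\le J(g,a)$, and we may assume $J(g,a)<\infty$. For large $i\in\mathbb I$ we have $d^2(\cdot,a_j^{(i)})\le2d^2(\cdot,a_j)+2$, and the right side is $\nu_j^g$-integrable. Dominated convergence in (5) gives $J(g,a^{(i)})\to J(g,a)$. The second inequality in (9) now yields $J(f,a)\le J(g,a)$. Hence $f\in\mathfrak P(a)$. ∎

## IV. Application to the Self-Propelled Particle

We now deduce existence for the cost (2). As in [1, Problem II.1], we consider *schemes* of the following form. Suppose that the last transmission before time $j$ occurred at time $\tau$ and carried the state $y$, with $(\tau,y)=(0,x_0)$ if there was none. The sensing unit then stays silent with probability $F_j(\tau,y,\mathbf x_j)$. The estimator outputs $\mathcal E_j(\tau,y)$ after silence and $\mathbf x_j$ after a transmission. The maps $F_j$ and $\mathcal E_j$ are Borel.

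**Corollary IV.1.** *Suppose that the pairs $(\mathbf v_k,\boldsymbol\phi_k)$, $k\ge0$, in (1) are independent. Then there is a scheme with deterministic transmission decisions that minimizes (2) among all schemes of the above form, simultaneously for every $x_0$.*

*Proof.* In $SE(2)$, (1) reads $\mathbf x_{k+1}=\mathbf x_k\boldsymbol\xi_k$ with independent factors $\boldsymbol\xi_k=(\mathbf v_k\cos\boldsymbol\phi_k,\mathbf v_k\sin\boldsymbol\phi_k,\boldsymbol\phi_k)$. Hence Assumption II.1 holds. Since $d(yx,yz)=d(x,z)$, left multiplication by $y$ turns the stopping problem started at the identity into the one started at $y$, with the same costs.

Set $m_{N+1}=0$. For $k=N,\dots,1$, apply Theorem III.4 with $o$ the identity and $c_j'=c_j+m_{j+1}$ for $k\le j\le N$. Call the resulting solution $(f^{\langle k\rangle},a^{\langle k\rangle})$ and its cost $m_k$.

For an arbitrary scheme, let $C_k(y)$ be its expected cost over times $k,\dots,N$ when $y$ is delivered at time $k-1$, and put $C_{N+1}=0$. Until the next transmission, at time $\mathbf T$, the scheme uses the policy $f_j=F_j(k-1,y,\cdot)$ and the estimates $a_j=\mathcal E_j(k-1,y)$. By the Markov property,

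$$
C_k(y)=\mathbb E\Big[\sum_{j=k}^{\mathbf T-1}d^2(\mathbf x_j,a_j)+\mathbf 1\{\mathbf T\le N\}\big(c_{\mathbf T}+C_{\mathbf T+1}(\mathbf x_{\mathbf T})\big)\ \Big|\ \mathbf x_{k-1}=y\Big].
$$

Comparing with (3), backward induction gives $C_k(y)\ge m_k$ for all $k$ and $y$, with equality for the scheme

$$
F_j(k-1,y,x)=f_j^{\langle k\rangle}(y^{-1}x),\qquad \mathcal E_j(k-1,y)=y\,a_j^{\langle k\rangle}.
$$

Since (2) equals $C_1(x_0)$, this scheme is optimal. ∎

**Remark IV.2.** Dropping [1, Assumption II.4] matters for the SPP model itself. Part 2 of that assumption requires every non-empty open set to be reached in one step with positive probability. Under (1), however, one step from $(0,0,0)$ always lands in the closed set $\{p_1\sin\theta=p_2\cos\theta\}$, whose complement is open and non-empty. The assumption therefore fails for (1), whatever the law of the noise. Assumption II.1 holds whenever the noise is independent over time, for instance with the Weibull speeds and wrapped Cauchy turning angles that [1] fits to animal tracks.

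## Appendix

### A. Proof of Lemma III.6

Fix $j$. Let $g$ agree with $f$, except that $g_j=0$ wherever $d^2(\cdot,a_j)>c_j'$. Consider the event

$$
E=\{\mathbf T(f)>j,\ d^2(\mathbf x_j,a_j)>c_j'\}.
$$

Outside $E$, the two policies stop at the same time and pay the same amount. On $E$, they pay the same amount before time $j$. From time $j$ on, $g$ pays $c_j'$, while $f$ pays at least $d^2(\mathbf x_j,a_j)>c_j'$.

Since $f$ is a best response and transmitting at once costs $c_k'$, we have $J(f,a)\le c_k'<\infty$. Thus $\mathbb P(E)>0$ would imply $J(g,a)<J(f,a)$, which contradicts $f\in\mathfrak P(a)$. ∎

### B. Proof of Lemma III.7

The indicators $\mathbf S_j^{(i)}=\mathbf 1\{\mathbf T(f^{(i)})>j\}$ are bounded in $L^2(\mathbb P)$. Pass to a subsequence along which, for each $j\in\{k-1,\dots,N\}$, they converge weakly in $L^2(\mathbb P)$ to some $\mathbf S_j\ge0$. Define finite measures by $\nu_j(\mathbb A)=\mathbb E[\mathbf S_j\mathbf 1_{\mathbb A}(\mathbf x_j)]$. For every bounded Borel function $h$,

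$$
\int h\,\mathrm d\nu_j^{f^{(i)}}=\mathbb E\big[\mathbf S_j^{(i)}h(\mathbf x_j)\big]\ \longrightarrow\ \int h\,\mathrm d\nu_j. \tag{10}
$$

By (4), for every Borel set $\mathbb A$ and every $j\ge k$,

$$
\nu_j^{f^{(i)}}(\mathbb A)\le\int Q_j(x,\mathbb A)\,\nu_{j-1}^{f^{(i)}}(\mathrm dx).
$$

Both $\mathbf 1_{\mathbb A}$ and $Q_j(\cdot,\mathbb A)$ are bounded Borel functions, so (10) yields $\nu_j\le\nu_{j-1}Q_j$. The Radon–Nikodym theorem provides Borel functions $f_j:\mathbb X\to[0,1]$ with

$$
\nu_j(\mathrm dx)=f_j(x)\,(\nu_{j-1}Q_j)(\mathrm dx).
$$

Since $\nu_{k-1}=\delta_o$, this is the recursion (4) for the policy $f=(f_k,\dots,f_N)$. Hence $\nu_j=\nu_j^f$ for every $j$, and (10) proves the lemma. ∎
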